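\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dsr}{d_{\mathrm{srGW},p}}

\title{Monge Maps for Semi-Relaxed Gromov-Wasserstein Distance\\ Without Finiteness or Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-relaxed Gromov-Wasserstein problem asks for a coupling of least $L^p$ distortion between a metric measure space $X$ and a metric space $Y$. Clark, Needham and Weighill proved that it is solved by a map when $X$ is finite and $Y$ is proper and cocompact. We weaken both hypotheses, for every $p\in[1,\infty]$. Call $Y$ saturated if it contains each countable metric space whose finite subsets it contains up to arbitrarily small error. For $p<\infty$, this is necessary if optimal maps are to exist from all purely atomic sources. We show that optimal maps exist from every source when $Y$ is saturated and realizes its Krivine-Maurey types. This covers Hilbert space, its sphere, infinite-dimensional hyperbolic space and $L^q$, as well as all proper cocompact spaces. We also show that optimal maps exist into every saturated target when $X$ is thin. For $1<p<\infty$, thinness is the divergence of a Wolff energy, and it holds for spaces of finite length. Cantor set examples show that the thinness condition is sharp for every $p$.
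\end{abstract}

\section{Introduction}

Multidimensional scaling (MDS) represents data in a model space while changing pairwise distances as little as possible. When the data are described by a metric space $(X,d_X)$ with a probability measure $\mu$, and the model is a metric space $(Y,d_Y)$, the \define{generalized MDS problem} is
\begin{equation}\label{eqn:mds}
\inf_{f:X\to Y}\iint \big|d_X(x,x')-d_Y(f(x),f(x'))\big|^p\,d\mu(x)\,d\mu(x').
\end{equation}
Allowing a point to have a random image gives the semi-relaxed Gromov-Wasserstein (srGW) problem \cite{VC,CNW}. The main theorem of Clark, Needham and Weighill \cite[Theorem 2]{CNW} says that the srGW problem is solved by a map if $X$ is finite and $Y$ is proper with a cocompact isometry group. Murray and Pickarski \cite{MP} obtained results of this kind for general measures on $\R^d$ and the target $\R^m$.

Both works rely on local compactness of the target. Without it, the relaxed problem may have no solution either: along a minimizing sequence, a set of positive mass can break into smaller and smaller pieces which stay a fixed distance apart. We call this \define{dust}. The purpose of this paper is to determine conditions under which minimality prevents dust.

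\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:main}(a) gives optimal maps from arbitrary sources, for all $p\in[1,\infty]$, into a class of targets which need not be locally compact. The class contains the targets of \cite{CNW}, the three infinite-dimensional space forms, and the spaces $L^q$ (Corollary \ref{cor:targets}).
\item Theorem \ref{thm:main}(b) treats thin sources, which include curves and metric graphs when $1<p<\infty$. Here the only assumption on the target is saturation. For $p<\infty$, this characterizes the targets that receive optimal maps from all thin sources.
\item Theorem \ref{thm:sharp} shows that thinness is the exact threshold for homogeneous Cantor sets with atoms adjoined. For $1<p<\infty$, the critical growth of covering numbers is $r^{-1}\sqrt{\log(1/r)}$. The thresholds for $p=1$ and $p=\infty$ are different, and we determine these too.
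\end{itemize}

\section{Semi-Relaxed Gromov-Wasserstein Distance and Monge Maps}

\paragraph{Semi-Relaxed GW Distances.}
Throughout, $X$ and $Y$ are nonempty complete separable metric spaces and $\mu$ is a Borel probability measure on $X$. We call $(X,d_X,\mu)$ an \define{mm-space}. When $p<\infty$, we always assume that $d_X\in L^p(\mu\otimes\mu)$.

A \define{semi-coupling} is a Borel probability measure $\gamma$ on $X\times Y$ whose first marginal is $\mu$. Following \cite{CNW}, put
\[
\dis_p(\gamma)=\tfrac12\,\|d_X-d_Y\|_{L^p(\gamma\otimes\gamma)},\qquad \dsr(X,Y)=\inf_\gamma\dis_p(\gamma).
\]
For $p=\infty$, the norm equals the supremum over pairs of points in the support of $\gamma$. A Borel map $f:X\to Y$ \define{induces} the semi-coupling $\mu_f=(\mathrm{id}\times f)_\#\mu$. It is a \define{Monge map} if $\dis_p(\mu_f)=\dsr(X,Y)$. In particular, a Monge map solves \eqref{eqn:mds}.

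\paragraph{Conditions on the Target.}
A pseudometric $D$ on a countable set $I$ is \define{finitely representable} in $Y$ if there are points $y_{i,n}\in Y$ such that $d_Y(y_{i,n},y_{j,n})\to D_{ij}$ as $n\to\infty$, for all $i,j\in I$. A \define{type} on $Y$ is a pointwise limit $h:Y\to\R$ of functions $d_Y(z_n,\cdot)$. By separability and equicontinuity, every bounded sequence $(z_n)$ has a subsequence which defines a type.

\begin{Definition}[Saturation and Realization of Types]
The space $Y$ is \define{saturated} if, for each finitely representable pseudometric $D$ on a countable set, there are points $y_i\in Y$ with $d_Y(y_i,y_j)=D_{ij}$. It \define{realizes its types} if there is an isometric embedding $\iota:Y\to Y$ such that each type has the form $d_Y(y,\iota(\cdot))$ for some $y\in Y$.
\end{Definition}

For instance, an orthonormal sequence in $\ell^2$ defines the type $\sqrt{1+\|\cdot\|^2}$. If $\iota$ is the right shift, this type is realized by the first basis vector.

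\paragraph{Conditions on the Source.}
With the convention $1/0=\infty$, define the \define{energy} of a Borel set $E\subset X$ by
\[
\mathcal{E}(E)=\iiint_{E^3}\frac{d\mu(x)\,d\mu(x')\,d\mu(x'')}{\diam\{x,x',x''\}^2}.
\]
We write $\mathcal H^1$ for one-dimensional Hausdorff measure.

\begin{Definition}[Thin Spaces]
The mm-space $X$ is \define{$p$-thin} if
\begin{itemize}[nosep]
\item $p=1$, and $\mu$ is concentrated on an $\mathcal H^1$-null set; or
\item $1<p<\infty$, and $\mathcal E(E)=\infty$ whenever $\mu(E)>0$; or
\item $p=\infty$, and $\mu$ is purely atomic.
\end{itemize}
\end{Definition}

\paragraph{Monge Maps.}
We can now state the main result.

\begin{Theorem}[Existence of Monge Maps]\label{thm:main}
Let $p\in[1,\infty]$, let $X$ be an mm-space and let $Y$ be saturated. There is a Monge map $X\to Y$ in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $Y$ realizes its types;
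\item $X$ is $p$-thin.
\end{enumerate}
If $p<\infty$, then every optimal semi-coupling is induced by a map. Moreover, for $p<\infty$, any space which receives a Monge map from every purely atomic mm-space is saturated.
\end{Theorem}

All proofs are in the Appendix. For $p<\infty$, we first minimize over exchangeable random distance matrices, where compactness is available, and then show that the minimizer has no dust. In case (a), realizing types lets us gather some of the dust into a small ball without changing its distances to the remaining mass. In case (b), we collapse small pieces of dust to points. A martingale estimate shows that if no such collapse lowers the cost, then some set of positive measure has finite energy.

\begin{Corollary}[Arbitrary Sources]\label{cor:targets}
For every $p\in[1,\infty]$, every mm-space has a Monge map into each of the following targets:
\begin{enumerate}[label=(\roman*),nosep]
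\item a proper metric space with a cocompact action by isometries;
\item $\ell^2$, its unit sphere with the geodesic metric, or separable infinite-dimensional real hyperbolic space;
\item $L^q[0,1]$, for $1\le q<\infty$;
\item a finite product of such spaces, with the $\ell^2$ product metric.
\end{enumerate}
\end{Corollary}

The theorem of \cite{CNW} is the case of a finite source and a target as in (i).

\begin{Corollary}[Arbitrary Saturated Targets]\label{cor:sources}
Let $1<p<\infty$. Suppose that $\mu$ is concentrated on a countable union of Borel sets, each of which either has finite $\mathcal H^1$-measure or can be covered by $O(r^{-1}\sqrt{\log(1/r)})$ sets of diameter at most $r$ as $r\to0$. Then $X$ has a Monge map into every saturated space.
\end{Corollary}

\paragraph{Related Work.}
The srGW problem was introduced for finite spaces in \cite{VC}. After \cite{CNW}, the closest work is \cite{MP}, which proves, under hypotheses on the cost, that relaxed minimizers exist and are deterministic for Euclidean sources and targets. The reason that minimizers are deterministic is that splitting a point incurs a cost on the diagonal. This idea appears in both papers, and Lemma \ref{lem:map} is a short metric version of it. Our contribution is attainment of the infimum when the target is not locally compact. Population versions of MDS with Euclidean targets are also studied in \cite{TP}. Existence and Monge maps for GW quantization, where the target has a fixed finite size, are treated in \cite{BE}. For the problem with two prescribed marginals, see \cite{DLV}.

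Several of our tools come from other subjects. Random distance matrices as limits of mm-spaces are developed in \cite{Vershik,Elek}, and Lemma \ref{lem:nodust} is a form of the separability and compactness criteria of \cite{Vershik,GPW}. Types are due to Krivine and Maurey \cite{KM}. Our conditions on $Y$ are modelled on saturation and $\omega$-stability in continuous logic \cite{BBHU}, although no logic is used. The energy $\mathcal E$ is a form of the Wolff energy \cite{HW}. Square-summability conditions like the one below also govern the analytic capacity of Cantor sets \cite{MTV}.

\section{Sharpness of the Source Condition}

\paragraph{Cantor Sets.}
Let $1\ge\epsilon_1\ge\epsilon_2\ge\cdots$ be positive numbers tending to zero. Give $\Sigma=\{\pm1\}^{\N}$ the uniform product measure $\nu$, and let two sequences have distance $\epsilon_j$ if they first differ at index $j$. An \define{atomic extension} of $\Sigma$ is a bounded mm-space which consists of $\Sigma$ and countably many further points, and whose measure restricts to a positive multiple of $\nu$ on $\Sigma$.

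\begin{Theorem}[Sharpness]\label{thm:sharp}
For $p\in[1,\infty]$, the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Sigma$ is $p$-thin;
\item every atomic extension of $\Sigma$ has a Monge map into every saturated space;
\item either $p=1$ and $\liminf_j 2^j\epsilon_j=0$, or $1<p<\infty$ and $\sum_j(2^j\epsilon_j)^{-2}=\infty$.
\end{enumerate}
When these conditions fail, there are an atomic extension and a saturated target for which no semi-coupling is optimal.
\end{Theorem}

\begin{Example}
Take $\epsilon_j\asymp 2^{-j}j^\theta$ with $\theta\in\R$. Then $\Sigma$ has dimension one, and its covering numbers are of order $r^{-1}(\log(1/r))^\theta$. For $1<p<\infty$, condition (ii) holds exactly when $\theta\le1/2$, so the power of the logarithm in Corollary \ref{cor:sources} cannot be raised. For $p=1$, it holds exactly when $\theta<0$. For $p=\infty$, it never holds.
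\end{Example}

\begin{Remark}
Theorem \ref{thm:sharp} shows that saturation alone does not give Monge maps from all sources. We do not claim that (a) or (b) is necessary for an individual pair $X,Y$.
\end{Remark}

\appendix
\section{Proofs}

We use the following selection theorem of Jankov and von Neumann \cite[Theorems 18.1 and 21.10]{Kechris}. A Borel subset of a product of two Polish spaces has a universally measurable projection, and it admits a universally measurable section over that projection.

\subsection{Proof of Theorem \ref{thm:main} for $p<\infty$}

Write $\phi(s)=|s|^p$ and
\[
Q(\gamma)=\iint\phi\big(d_X(x,x')-d_Y(y,y')\big)\,d\gamma\,d\gamma,\qquad Q_*=\big(2\,\dsr(X,Y)\big)^p.
\]
Constant maps show that $Q_*<\infty$. The proof uses six lemmas. The first three require neither saturation nor conditions (a) and (b).

\begin{Lemma}\label{lem:map}
Every optimal semi-coupling is induced by a Borel map.
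\end{Lemma}

\begin{proof}
Disintegrate an optimal $\gamma$ as $\int\delta_x\otimes\gamma_x\,d\mu(x)$, and suppose that $\gamma_x$ fails to be a Dirac mass on a set of positive measure. By separability, there are open balls $U,V\subset Y$ of radius $l/10$ whose centers are at distance $l>0$, and a Borel set $E$ with $\mu(E)>0$ and $\diam E\le l/10$, such that $\gamma_x(U)\gamma_x(V)>0$ on $E$. Put
\[
\alpha=\int_E\gamma_x(V)\,\delta_x\otimes\gamma_x|_U\,d\mu(x),\qquad
\beta=\int_E\gamma_x(U)\,\delta_x\otimes\gamma_x|_V\,d\mu(x).
\]
These measures are dominated by $\gamma$ and have the same first marginal, of mass $m>0$. Thus $\gamma\pm(\alpha-\beta)$ are semi-couplings, and their average cost is $Q(\gamma)+Q(\alpha-\beta)$. But
\[
Q(\alpha-\beta)\le 2m^2\big((l/5)^p-(7l/10)^p\big)<0,
\]
which contradicts optimality.
\end{proof}

For finite measures on $X$, write $\mu_n\Rightarrow\mu'$ for weak convergence together with convergence of $p$-th moments about a base point. This convergence is metrizable.

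\begin{Lemma}\label{lem:lower}
Let $\gamma_n$ be finite positive measures on $X\times Y$ whose first marginals satisfy $\mu_n\Rightarrow\mu$. Then $\liminf Q(\gamma_n)\ge Q_*$.
\end{Lemma}

\begin{proof}
The masses tend to one, so we may normalize. The Wasserstein distance $W_p(\mu_n,\mu)$ then tends to zero \cite[Theorem 6.9]{Villani}. Glue $\gamma_n$ to an optimal coupling of $\mu_n$ and $\mu$. Minkowski's inequality gives $Q_*^{1/p}\le Q(\gamma_n)^{1/p}+2W_p(\mu_n,\mu)$.
\end{proof}

An \define{admissible array} is a random family $(x_i,D_{ij})_{i,j\ge1}$ with three properties: its law is invariant under finite permutations of the indices; the $x_i$ are independent with law $\mu$; and $D$ is almost surely a pseudometric which is finitely representable in $Y$. We put $\phi_{ij}=\phi(d_X(x_i,x_j)-D_{ij})$ and call $\mathbb E\phi_{12}$ the \define{cost} of the array.

\begin{Lemma}\label{lem:array}
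Every admissible array has cost at least $Q_*$. There is an admissible array of cost $Q_*$ of the form
\begin{equation}\label{eqn:array}
x_i=\xi(u_i),\qquad D_{ij}=D(u_i,u_j,t_{ij})\quad(i\ne j),
\end{equation}
where $\xi$ and $D$ are Borel functions and the variables $u_i$ and $t_{ij}=t_{ji}$ are independent and uniform on $[0,1]$. For this array, $\liminf_N N^{-2}\sum_{i,j\le N}\phi_{ij}=Q_*$ almost surely.
\end{Lemma}

\begin{proof}
For any admissible array, $N^{-1}\sum_{i\le N}\delta_{x_i}\Rightarrow\mu$ almost surely. Represent $(D_{ij})_{i,j\le N}$ in $Y$ with error at most $1/N$, and apply Lemma \ref{lem:lower} to the resulting empirical measures on $X\times Y$. This gives $\liminf_N N^{-2}\sum_{i,j\le N}\phi_{ij}\ge Q_*$ almost surely. By Fatou's lemma, the expectation of this lower limit is at most the cost. The first and last claims follow.

Now sample independent points $(x_i,y_i)$ from each member of a minimizing sequence of semi-couplings, and put $D_{ij}=d_Y(y_i,y_j)$. The laws of these admissible arrays are tight, because $\mathbb E D_{12}^p$ is bounded. Finitely representable pseudometrics form a closed subset of $\R^{\N\times\N}$, so any weak limit point is admissible. By lower semicontinuity, it has cost $Q_*$.

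The Aldous-Hoover theorem \cite[Theorem 7.22]{Kallenberg} says that a permutation-invariant family $(x_i,D_{ij})$ has the law of \eqref{eqn:array}, except that $\xi$ and $D$ may depend on one more independent uniform variable. Condition on this variable. The $x_i$ are then independent and identically distributed, and their law is the limit $\mu$ of their empirical measures. Hence almost every conditional array is admissible. The conditional costs are at least $Q_*$ and have mean $Q_*$, so almost all of them equal $Q_*$.
\end{proof}

Fix the array \eqref{eqn:array}, and let $\lambda$ be Lebesgue measure on $[0,1]$. Define
\[
k(u,v)=\int_0^1\phi\big(d_X(\xi(u),\xi(v))-D(u,v,t)\big)\,dt,\qquad
\rho(u)=\operatorname*{ess\,inf}_{v,t}D(u,v,t).
\]
The kernel $k$ is symmetric almost everywhere, and $\iint k=Q_*$. The set $\{\rho>0\}$ is the dust.

\begin{Lemma}\label{lem:nodust}
If $Y$ is saturated and $\rho=0$ almost everywhere, then there is an optimal semi-coupling.
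\end{Lemma}

\begin{proof}
Given $u_1,\dots,u_m$, the vectors $(D_{ji})_{i\le m}$, for $j>m$, are independent and identically distributed. So the fraction of indices $j\le N$ with $\min_{i\le m}D_{ji}>\varepsilon$ converges almost surely as $N\to\infty$. Its limit $\theta_{m,\varepsilon}$ is nonincreasing in $m$, and
\[
\mathbb E\,\theta_{m,\varepsilon}=\int_0^1\big(\lambda^{\otimes2}\{D(u,\cdot,\cdot)>\varepsilon\}\big)^m\,du\longrightarrow0\qquad(m\to\infty).
\]
Thus, almost surely, $\theta_{m,\varepsilon}\to0$ for every rational $\varepsilon>0$.

Fix a realization with this property and the almost sure properties in the proof of Lemma \ref{lem:array}. Choose $y_i\in Y$ with $d_Y(y_i,y_j)=D_{ij}$, and let $\gamma_N=N^{-1}\sum_{i\le N}\delta_{(x_i,y_i)}$. For each $\varepsilon>0$, there are finitely many $\varepsilon$-balls which carry mass at least $1-\varepsilon$ for the second marginal of every $\gamma_N$. Since $Y$ is complete, these marginals are tight. The first marginals converge to $\mu$. Take a weak limit $\gamma$ along a subsequence on which $Q(\gamma_N)\to Q_*$. It is a semi-coupling, and $Q(\gamma)\le Q_*$ by lower semicontinuity.
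\end{proof}

For the next two lemmas, suppose that $\lambda\{\rho>0\}>0$. Since $\mu$ is tight, we can choose $c\in(0,1]$, $L<\infty$ and a Borel set $S\subset[0,1]$ of positive measure such that
\[
\rho\ge c\ \text{ and }\ \int_0^1k(\cdot,v)\,dv\le L\ \text{ on }S,
\]
and such that $\xi(S)$ is totally bounded with diameter at most $c/4$. Then
\begin{equation}\label{eqn:dust}
k\ge(3c/4)^p\quad\text{almost everywhere on }S\times S.
\end{equation}
Put $\kappa=(3c/4)^p-(c/4)^p>0$.

\begin{Lemma}\label{lem:types}
If $\lambda\{\rho>0\}>0$ and $Y$ is saturated, then $Y$ does not realize its types.
\end{Lemma}

\begin{proof}
Suppose that it does, with embedding $\iota$. Let $\omega$ denote all the variables in \eqref{eqn:array}. Extend the array to the index $0$ using new independent uniform variables $w=(u_0,(t_{0i})_{i\ge1})$, whose law we call $P$. For Borel functions $a,b:[0,1]\to[0,1]$, let
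\[
K(a,b)=\iint a(u)b(v)k(u,v)\,du\,dv.
\]
Fix a countable $L^1$-dense family $\mathcal B$ of such functions.

We first choose $\omega$. For $b\in\mathcal B$, the limits
\begin{align}
N^{-2}\sum_{i,j=1}^N b(u_i)b(u_j)\phi_{ij}&\longrightarrow K(b,b),\label{eqn:lln1}\\
N^{-1}\sum_{i=1}^N b(u_i)\phi_{0i}&\longrightarrow\int_0^1k(u_0,v)b(v)\,dv\label{eqn:lln2}
\end{align}
hold in $L^1$ with respect to $(\omega,w)$. Indeed, for bounded summands the mean square errors are $O(1/N)$, and truncation gives the general case. Pass to a deterministic subsequence of $N$ such that, for almost every $\omega$ and all $b\in\mathcal B$, \eqref{eqn:lln1} holds and \eqref{eqn:lln2} holds in $L^1(P)$. The strong law also gives $N^{-1}\sum_{i\le N}b(u_i)\delta_{x_i}\Rightarrow\xi_\#(b\lambda)$ for almost every $\omega$.

Given $u_1,\dots,u_m$, the vectors $(D_{ji})_{1\le i\le m}$ with $j=0$ or $j>m$ are independent and identically distributed. So the one with $j=0$ almost surely lies in the closure of the others. Hence, for almost every $\omega$ and $P$-almost every $w$, there are indices $j_n\ge1$ with $D_{j_ni}\to D_{0i}$ for all $i\ge1$. Fix an $\omega$ which has all of these properties and for which $(D_{ij})_{i,j\ge1}$ is finitely representable. Choose $y_i\in Y$ with $d_Y(y_i,y_j)=D_{ij}$ for $i,j\ge1$.

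For almost every $w$, a subsequence of the bounded sequence $(y_{j_n})$ defines a type $h$ with $h(y_i)=D_{0i}$. Realization of types and measurable selection give a measurable $Y$-valued function $g$ such that, for $P$-almost every $w$,
\[
d_Y(g(w),\iota(y_i))=D_{0i}\qquad\text{for all }i\ge1.
\]
Since $Y$ is separable, there is an event $A\subset\{u_0\in S\}$ with $m=P(A)>0$ and $\diam g(A)\le c/4$. Let $a(u_0)=P(A\mid u_0)$. This function vanishes almost everywhere off $S$ and has integral $m$. For $b\in\mathcal B$, consider
\[
\gamma_{N,b}=N^{-1}\sum_{i=1}^N b(u_i)\,\delta_{(x_i,\iota(y_i))}+(x_0,g)_\#(P|_A).
\]
Its first marginal converges to $\xi_\#((a+b)\lambda)$ in the sense of $\Rightarrow$. By \eqref{eqn:lln1} and \eqref{eqn:lln2},
\[
\limsup_N Q(\gamma_{N,b})\le K(b,b)+2K(a,b)+m^2(c/4)^p.
\]
Let $b\to1-a$ almost everywhere along a sequence in $\mathcal B$. Dominated convergence and Lemma \ref{lem:lower}, applied to a diagonal sequence, give
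\[
Q_*\le K(1-a,1-a)+2K(a,1-a)+m^2(c/4)^p=Q_*-K(a,a)+m^2(c/4)^p.
\]
By \eqref{eqn:dust}, the right side is at most $Q_*-\kappa m^2$, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:thin}
If $\lambda\{\rho>0\}>0$, then $X$ is not $p$-thin.
\end{Lemma}

\begin{proof}
Let $\mu_S=\xi_\#(\lambda|_S)$, so that $0\ne\mu_S\le\mu$. The \define{width} of a set $A\subset S$ is $\diam\xi(A)$. Constants $C$ below depend only on $p$, $c$ and $L$. For $u\in S$, define functions on $[0,1]^2$ by
\[
F(u)(v,t)=d_X(\xi(u),\xi(v)),\qquad \Gamma(u)=F(u)-D(u,\cdot,\cdot).
\]
Both $F$ and $\Gamma$ are bounded measurable maps from $S$ to $L^p([0,1]^2)$, and $\|\Gamma(u)\|_p^p\le L$.

\emph{Step 1: collapsing a set.}
Let $A\subset S$ have measure $m>0$ and width at most $r\le1$. Extend the array to the index $0$ as before, but with $u_0$ uniform on $A$. By absolute continuity, the extended matrix is still almost surely a finitely representable pseudometric. Put $\pi(i)=0$ if $u_i\in A$, and $\pi(i)=i$ otherwise. Then $(x_i,D_{\pi(i)\pi(j)})_{i,j\ge1}$ is admissible, so its cost is at least $Q_*$.

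Compare this cost with $\iint k=Q_*$. Pairs outside $A$ contribute the same amount to both. By \eqref{eqn:dust}, the contribution of pairs inside $A$ falls by at least $\kappa m^2$. The mixed pairs must compensate for this, so
\begin{equation}\label{eqn:collapse}
\kappa m^2\le\frac2m\int_A\int_A\left(\int_{A^c\times[0,1]}\big[\phi(\Gamma(z)+F(u)-F(z))-\phi(\Gamma(z))\big]\right)du\,dz.
\end{equation}
Since $|F(u)-F(z)|\le r$ pointwise, the right side is at most $Cmr$. Therefore
\begin{equation}\label{eqn:growth}
m\le Cr.
\end{equation}
It follows that $\mu_S$ vanishes on $\mathcal H^1$-null sets, which proves the lemma for $p=1$.

From now on, let $p>1$, with conjugate exponent $p'$. Put $\Psi(z)=\phi'(\Gamma(z))$, so that $\|\Psi(z)\|_{p'}\le C$. For $|e|\le1$, we have
\[
\phi(s+e)-\phi(s)\le\phi'(s)e+C|e|^{\min(p,2)}(1+|s|^p).
\]
Also, H\"older's inequality and \eqref{eqn:growth} give $\int_{A\times[0,1]}|\Psi(z)|\le Cr^{1/p}$. Let $F_A$ be the average of $F$ over $A$, let $\langle\cdot,\cdot\rangle$ be the pairing on $[0,1]^2$, and put $\sigma=\min(p-1,1/p)>0$. Then \eqref{eqn:collapse} implies
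\begin{equation}\label{eqn:cov}
\kappa m^2\le2\int_A\langle\Psi(z),F_A-F(z)\rangle\,dz+Cmr^{1+\sigma}.
\end{equation}

\emph{Step 2: greedy partitions.}
Let $r_l=4^{-l}$ and fix $n$. We construct finite Borel partitions $\mathcal P_n,\mathcal P_{n-1},\dots,\mathcal P_0$ of $S$, each coarser than the previous one, such that cells of $\mathcal P_l$ have width at most $r_l$. Total boundedness provides $\mathcal P_n$. Given $\mathcal P_{l+1}$, repeatedly choose, among the nonempty unions of its unused cells having width at most $r_l$, one of largest measure. The chosen unions form $\mathcal P_l$. Let $m_l(u)$ be the measure of the cell of $\mathcal P_l$ containing $u$.

Fix $l<n$ and $u\in S$. Consider the points $v\in S$ with $d_X(\xi(u),\xi(v))\le r_{l+1}$ whose cell in $\mathcal P_l$ was chosen no earlier than that of $u$. Their cells in $\mathcal P_{l+1}$ were all unused when the cell of $u$ was chosen, and the union of these cells has width at most $4r_{l+1}=r_l$. So these points have total measure at most $m_l(u)$. In any triple, some member has a cell chosen no later than the cells of the other two. Hence
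\begin{equation}\label{eqn:triples}
\mu_S^{\otimes3}\big\{\diam\{x,x',x''\}\le r_{l+1}\big\}\le3\int_Sm_l^2\,d\lambda.
\end{equation}

\emph{Step 3: summing over scales.}
Let $E_l$ be conditional expectation onto $\mathcal P_l$, let $E_{n+1}$ be the identity, and put $\Delta_j=E_{j+1}-E_j$. Set $q=\min(p',2)\in(1,2]$ and $\beta_j(z)=\|\Delta_j\Psi(z)\|_q$. The space $L^q$ has martingale cotype two \cite{Pisier}: every finite $L^q$-valued martingale $(M_j)$ satisfies
\[
\sum_j\mathbb E\|M_{j+1}-M_j\|_q^2\le C_q\max_j\mathbb E\|M_j\|_q^2.
\]
Thus $\sum_{j=0}^n\|\beta_j\|_{L^2(S)}^2\le C$.

We have $|\Delta_jF(z)|\le r_j$ pointwise. For $A\in\mathcal P_l$, orthogonality of martingale differences gives
\[
\left|\int_A\langle\Psi,F-E_lF\rangle\right|=\left|\sum_{j=l}^n\int_A\langle\Delta_j\Psi,\Delta_jF\rangle\right|\le\sum_{j=l}^nr_j\int_A\beta_j.
\]
Insert this in \eqref{eqn:cov} and divide by $mr_l$. Almost everywhere on $S$, we obtain
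\[
\frac{m_l}{r_l}\le C\sum_{j=l}^n4^{l-j}E_l\beta_j+Cr_l^\sigma.
\]
Take norms in $L^2(S)$, where $E_l$ is a contraction, and apply Young's inequality for sequences. This yields $\sum_{l\le n}r_l^{-2}\int_Sm_l^2\le C$, with $C$ independent of $n$. Together with \eqref{eqn:triples}, it shows that $\diam\{x,x',x''\}^{-2}$ is $\mu_S^{\otimes3}$-integrable. For small $\varepsilon>0$, the set $\{d\mu_S/d\mu\ge\varepsilon\}$ therefore has positive $\mu$-measure and finite energy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $p<\infty$]
In case (a) or (b), Lemma \ref{lem:types} or Lemma \ref{lem:thin} shows that $\rho=0$ almost everywhere. Lemma \ref{lem:nodust} provides an optimal semi-coupling. By Lemma \ref{lem:map}, every optimal semi-coupling is induced by a map.

For the last assertion, let $D$ be finitely representable in $Y$, with approximating points $y_{i,n}$. Repeating points if necessary, assume that the index set is $\N$. Let $X$ be the completion of the associated metric space, with points $x_i$. Put $\mu=\sum_i m_i\delta_{x_i}$, where $m_i>0$, $\sum_i m_i=1$ and $\sum_i m_iD_{1i}^p<\infty$. After passing to a subsequence, we may assume that $(y_{i,n})_{i\le n}$ represents $D$ with error at most $1/n$. Lemma \ref{lem:lower}, applied to $\sum_{i\le n}m_i\delta_{(x_i,y_{i,n})}$, gives $Q_*=0$. Any Monge map $f$ therefore satisfies $d_Y(f(x_i),f(x_j))=D_{ij}$ for all $i,j$.
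\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for $p=\infty$}

\begin{proof}
We may replace $X$ by the support of $\mu$. Put $\delta=2d_{\mathrm{srGW},\infty}(X,Y)$. If $\delta=\infty$, every Borel map is a Monge map, so assume that $\delta<\infty$.

A \define{sketch} is a countable dense family $(x_i)$ in $X$, together with a finitely representable pseudometric $D$ such that $|d_X(x_i,x_j)-D_{ij}|\le\delta$ for all $i,j$. Every countable dense family carries a sketch. To see this, take a minimizing sequence $\gamma_n$. Each support has dense projection to $X$, so we can choose $(x_{i,n},y_{i,n})\in\operatorname{supp}\gamma_n$ with $x_{i,n}\to x_i$. A diagonal subsequence of the bounded sequences $d_Y(y_{i,n},y_{j,n})$ then defines $D$.

Given a sketch, use saturation to realize $D$ by points $y_i$, and let $R$ be the closure of $\{(x_i,y_i)\}$ in $X\times Y$. The \define{domain} of the sketch is the projection of $R$ to $X$. It consists of the limits of sequences $x_{i_n}$ for which $(i_n)$ is $D$-Cauchy. Thus it does not depend on the realization, and it can only grow when the sketch is extended. We have $|d_X-d_Y|\le\delta$ on $R\times R$. So, if the domain has full measure, a measurable section of $R$ gives a Monge map after modification on a null set.

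In case (b), take the $x_i$ to be the atoms; the domain then has full measure. If $\delta=0$, every sketch has domain $X$. It remains to treat case (a) with $\delta>0$.

We claim that a sketch whose domain does not have full measure has an extension whose domain has strictly larger measure. Consider the closed set
\[
R'=\big\{(x,y):|d_X(x,x_i)-d_Y(y,\iota(y_i))|\le\delta\text{ for all }i\big\}.
\]
It projects onto $X$. Indeed, if $x_{i_n}\to x$, then $(y_{i_n})$ is bounded, a subsequence defines a type, and a point $y$ realizing this type satisfies $(x,y)\in R'$. By separability, $R'$ is a countable union of closed sets whose projections to $X$ and $Y$ have diameter at most $\delta$. For one of these sets, $R''$, the projection to $X$ meets the complement of the domain in positive measure. On $R''\times R''$ we automatically have $|d_X-d_Y|\le\delta$. Adjoining a countable dense subset of $R''$ to the points $(x_i,\iota(y_i))$ therefore gives the required extension.

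Now build an increasing sequence of sketches. Let $s_n$ be the supremum of the measures of the domains of extensions of the $n$-th sketch. Choose the next sketch to be an extension whose domain has measure at least $s_n-1/n$. The union is a sketch. Any extension of the union extends the $n$-th sketch, so it increases the measure of the domain by at most $1/n$, for every $n$. By the claim, the domain of the union has full measure.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:targets} and \ref{cor:sources}}

\begin{proof}[Proof of Corollary \ref{cor:targets}]
We check that each target is saturated and realizes its types. Let the points $y_{i,n}$ represent $D$ in the limit, and let $(z_n)$ define a type $h$. The sequence $(z_n)$ is bounded. We pass to subsequences freely.

(i) Apply isometries to place $y_{1,n}$ in a fixed compact set. Each sequence $(y_{i,n})_n$ is then bounded, and a diagonal limit realizes $D$. Also $(z_n)$ has a convergent subsequence, so we can take $\iota=\mathrm{id}$.

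(ii) Model hyperbolic space on $\ell^2$ by
\[
\cosh d(y,y')=\sqrt{1+\|y\|^2}\sqrt{1+\|y'\|^2}-\langle y,y'\rangle.
\]
In all three spaces, distances are continuous functions of inner products. In the flat and hyperbolic cases, move $y_{1,n}$ to the origin by an isometry. The Gram matrices $(\langle y_{i,n},y_{j,n}\rangle)_{i,j}$ then converge entrywise along a subsequence. The limit is positive semidefinite, so it is the Gram matrix of a family of vectors, and this family realizes $D$. For types, assume that $z_n\to a$ weakly and $\|z_n\|^2\to\|a\|^2+s^2$. With $\iota(y)=(0,y)$, the point $(s,a)$ realizes $h$.

(iii) Translate so that $y_{1,n}=0$. Then $D$ is realized in a Banach ultrapower of $L^q[0,1]$. Such an ultrapower is an $L^q$ space \cite{Heinrich}, and every separable subspace of an $L^q$ space embeds isometrically in $L^q[0,1]$ \cite{AK}. This proves saturation.

For types, we use the random measure representation of \cite{Aldous,KM}. Assume that the laws of $(s,z_n(s))$ on $[0,1]\times\R$ converge weakly. Using conditional quantiles, write the limit as the law of $(s,g(s,t))$ with $g\in L^q([0,1]^2)$. By lower semicontinuity, we may assume that $\|z_n\|_q^q\to\|g\|_q^q+a^q$ for some $a\ge0$. If $y$ is continuous, then $|y(s)-r|^q-|r|^q=O(1+|r|^{q-1})$ is uniformly integrable under these laws. Hence
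\[
h(y)^q=\iint|y(s)-g(s,t)|^q\,ds\,dt+a^q.
\]
By density, this holds for every $y\in L^q[0,1]$. Thus $h(y)$ is the distance from $(y,0)$ to $(g,a)$ in $L^q([0,1]^2)\oplus_q\R$. Composing $y\mapsto(y,0)$ with a fixed isometric embedding of this space in $L^q[0,1]$ gives $\iota$.

(iv) Along a subsequence, the distances in each factor converge and each component of $(z_n)$ defines a type. Apply the two properties in each factor.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sources}]
It suffices to show that $\mathcal E(E)=\infty$ when $\mu(E)>0$ and $E$ lies in one of the given sets. Let $T_E(r)$ be the $\mu^{\otimes3}$-measure of the triples in $E$ of diameter at most $r$. If $E$ is partitioned into $N(r)$ Borel sets of diameter at most $r$, then Fubini's theorem and H\"older's inequality give
\begin{equation}\label{eqn:layer}
\mathcal E(E)=2\int_0^\infty T_E(r)\,\frac{dr}{r^3},\qquad T_E(r)\ge\frac{\mu(E)^3}{N(r)^2}.
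\end{equation}
Under the covering hypothesis, the integral diverges by comparison with $\int_0^{1/2}dr/(r\log(1/r))$.

If $\mathcal H^1(E)<\infty$, then for each $r>0$ we can partition $E$ into Borel sets $A_i$ with $\diam A_i\le r_i$, $0<r_i\le r$ and $\sum r_i\le\mathcal H^1(E)+1$. Triples of diameter at most $r$ contribute at least
\[
\sum_i\frac{\mu(A_i)^3}{r_i^2}\ge\frac{\mu(E)^3}{(\mathcal H^1(E)+1)^2}
\]
to the energy. If the energy were finite, this contribution would tend to zero with $r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

We need a version of the robust asymmetry of random graphs \cite{ER,GW} which allows non-injective maps.

\begin{Lemma}\label{lem:rigid}
If $P$ is a set of sufficiently large finite size $n$, then its two-element subsets can be colored with two colors so that the following holds. Every map $\pi:P\to P$ which moves exactly $l$ points spoils at least $ln/32$ pairs. Here a pair $e$ is spoiled if $\pi(e)$ is a singleton or has a different color from $e$.
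\end{Lemma}

\begin{proof}
Color the pairs independently and uniformly, and fix $\pi$ with $l\ge1$. At least $l(n-2)/2\ge ln/4$ pairs satisfy $\pi(e)\ne e$. Among these, discard one pair from each cycle of $e\mapsto\pi(e)$. At least $ln/8$ pairs remain. Those sent to singletons are spoiled. For the others, the links between $e$ and $\pi(e)$ form a forest, so they are spoiled independently with probability $1/2$. By Hoeffding's inequality, the probability of fewer than $ln/32$ spoiled pairs is at most $\exp(-ln/64)$. There are at most $n^{2l}$ maps which move $l$ points, and $\sum_{l\ge1}n^{2l}\exp(-ln/64)<1$ for large $n$.
\end{proof}

The next three lemmas give the counterexamples. In each, distances to the added atoms record the digits of points of $\Sigma$. This makes it costly to send different points of $\Sigma$ to the same place.

\begin{Lemma}\label{lem:exp}
Let $1<p<\infty$ and $\sum_j(2^j\epsilon_j)^{-2}<\infty$. There are an atomic extension $X$ of $\Sigma$ and a countable saturated space $Y$ with no optimal semi-coupling.
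\end{Lemma}

\begin{proof}
\emph{Step 1: blocks.}
Put
\[
w_j=32\sum_{l\le j}(2/3)^{j-l}(2^l\epsilon_l)^{-1},\qquad \alpha_j=2^{-j}/w_j.
\]
Then $w\in\ell^2$, $\alpha_j\le\epsilon_j/32$ and $\alpha_{j+1}\le\frac34\alpha_j$. In particular, $\sum_{l\ge j}\alpha_l\le4\alpha_j$. Split $\N$ into consecutive finite intervals $I_i=[k_i,k_{i+1})$, with $k_1=1$ and $k_i$ growing so fast that, for some constant $B$ and all $i$,
\begin{equation}\label{eqn:blocks}
\omega_i:=\Big(\sum_{j\in I_i}w_j^2\Big)^{1/2}\le B2^{-i},\qquad \alpha_{k_i}\le B2^{-i}4^{-ip}.
\end{equation}

On $\Sigma_i=\{\pm1\}^{I_i}$, consider the Riesz product of Salem and Zygmund \cite{SZ},
\[
h_i(z)=e^{-1/2}\operatorname{Im}\prod_{j\in I_i}\big(1+\sqrt{-1}\,w_jz_j/\omega_i\big).
\]
We have $|h_i|\le1$, and the average of $z_jh_i(z)$ is $e^{-1/2}w_j/\omega_i$. Let $T_i$ be a finite uniform grid in $[-1,1]$, and put $P_i=\Sigma_i\times T_i$. For $\sigma\in\Sigma_i$ and $\zeta=(z,t)\in P_i$, set $H(\sigma,\zeta)=1$ if $h_i(\sigma z)>t$, and $H(\sigma,\zeta)=-1$ otherwise. Here $\sigma z$ is the coordinatewise product.

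The average of $H$ over $t$ depends only on $\sigma z$, and it tends to $h_i(\sigma z)$ as the grid is refined. For a fine enough grid, we therefore have
\begin{equation}\label{eqn:coeff}
\frac1{|P_i|}\sum_{(z,t)\in P_i}z_jH(\sigma,(z,t))=c_j\sigma_j,\qquad c_j\ge\frac{w_j}{2\omega_i}\qquad(j\in I_i),
\end{equation}
with $c_j$ independent of $\sigma$. We also take $P_i$ large enough to be colored as in Lemma \ref{lem:rigid}. Give pairs of the two colors the distances $2+2^{1-2i}$ and $2+2^{-2i}$.

\emph{Step 2: the target.}
Suppose that we are given a countable set $V$ of vertices, a countable family of copies of the spaces $P_i$, and a code $\chi(v,b)\in\Sigma_i$ for each vertex $v$ and each copy $b$ of $P_i$. On the disjoint union, keep the metric within each copy, put
\[
d(v,(b,\zeta))=5+H(\chi(v,b),\zeta)\in\{4,6\},
\]
and give all other pairs of distinct points distance $2$. This is a complete metric. Indeed, nonzero distances among vertices and among non-vertices lie in $[2,5/2]$, while distances between the two classes lie in $\{4,6\}$. We call the result a \define{coded space}.

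Take $V$ infinite, take infinitely many copies of each $P_i$, and choose the codes independently and uniformly. Almost surely, the following two extension properties hold. Any prescribed codes with finitely many copies are attained by infinitely many vertices. For each $i$, any prescribed codes with finitely many vertices are attained by infinitely many copies of $P_i$. Let $Y$ be a coded space with these properties. Every coded space embeds isometrically in $Y$: place its vertices and copies one at a time.

To prove saturation, let $D$ be finitely representable in $Y$, with approximating points $y_{m,n}$. We may assume that $D$ is a metric. Along a diagonal subsequence, each index $m$ is eventually of one of three kinds:
\begin{itemize}[nosep]
\item $y_{m,n}$ is a vertex;
\item $y_{m,n}$ is a fixed element of a fixed $P_i$, in a copy which may depend on $n$;
\item $y_{m,n}$ lies in a copy of $P_{i(n)}$, where $i(n)\to\infty$.
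\end{itemize}
We may also assume that the following finite-valued data are eventually constant: whether two points of the second kind share a copy, the code between a vertex and such a copy, and the distance between a vertex and a point of the third kind.

A point of the third kind has $D$-distance $2$ from every other non-vertex. By \eqref{eqn:coeff}, there is $\zeta\in P_1$ for which $H(\cdot,\zeta)$ takes both signs. So each point of the third kind can be represented by $\zeta$ in its own new copy of $P_1$, with suitable codes. Thus $D$ is realized in a coded space, and hence in $Y$.

\emph{Step 3: the source.}
For $x\in\Sigma$ and $\zeta=(z,t)\in P_i$, let
\[
g(x,\zeta)=\sum_{j\in I_i}\alpha_jx_jz_j,\qquad\text{so that}\qquad |g|\le4\alpha_{k_i}\le1/8.
\]
The odd function $\psi(s)=\frac12((1+s)^p-(1-s)^p)$ satisfies $\psi'\ge1/2$ on $[-1,1]$. Put $G=\psi^{-1}(g)$. Then $|G|\le1/4$. If $x$ and $x'$ first differ at $j$, then $|G(x,\zeta)-G(x',\zeta)|\le16\alpha_j\le\epsilon_j$.

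We therefore obtain a complete metric on $X=\Sigma\sqcup P_1\sqcup P_2\sqcup\cdots$ by setting $d_X(x,\zeta)=5+G(x,\zeta)$ and giving points in different blocks distance $2$. Give $\Sigma$ the measure $\eta\nu$, and give $P_i$ the uniform measure of mass $(1-\eta)2^{-i}$. The number $\eta>0$ will be chosen small.

Let $\bar g=\frac12((1+G)^p+(1-G)^p)$. For a sign $H$, we have $|G-H|^p=\bar g-gH$. Define
\[
Q_0=\eta^2\iint_{\Sigma^2}(2-d_X)^p\,d\nu\,d\nu+2\eta(1-\eta)\sum_i\frac{2^{-i}}{|P_i|}\sum_{\zeta\in P_i}\int_\Sigma\big[\bar g(x,\zeta)-g(x,\zeta)H(x|_{I_i},\zeta)\big]\,d\nu(x).
\]
Map each $P_i$ identically onto a copy $b_i$ in $Y$. Given $n$, map $x\in\Sigma$ to a vertex which depends only on $x|_{I_1\cup\dots\cup I_n}$ and has code $x|_{I_i}$ with $b_i$ for all $i\le n$. By dominated convergence, the costs of these maps tend to $Q_0$. Hence $Q_*\le Q_0$.

\emph{Step 4: every map costs more than $Q_0$.}
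Let $f:X\to Y$ be Borel. For each $i$, let $b_i$ be a copy of $P_i$ into which $f$ sends the largest number of points of $P_i\subset X$. Call $\zeta\in P_i$ \define{misplaced} if $f(\zeta)\ne(b_i,\zeta)$. Write $n=|P_i|$. Let $l_1$ and $l_2$ count the misplaced points sent outside and inside $b_i$, and put $\tau_i=(l_1+l_2)/n$. Let $M$ count the unordered pairs in $P_i$ whose distance is changed by $f$.

The two distances used in $P_i$ occur in $Y$ only within copies of $P_i$, and each copy other than $b_i$ receives at most $n/2$ points. Thus $M\ge l_1n/4$. Next apply Lemma \ref{lem:rigid} to the map $P_i\to P_i$ which agrees with $f$ on $f^{-1}(b_i)$ and is the identity elsewhere. This gives $M\ge l_2n/32-l_1n$. Together these imply $M\ge\tau_in^2/164$. A changed distance changes by at least $2^{-2i-1}$. So pairs of atoms contribute at least
\[
c_p(1-\eta)^2\,\mathcal T,\qquad\text{where }\ \mathcal T=\sum_i4^{-i}4^{-ip}\tau_i
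\]
and $c_p>0$ depends only on $p$.

Put $A_y=\Sigma\cap f^{-1}(y)$ and $\mathcal A=\sum_y\nu(A_y)^2$. Since $Y$ is countable, $\mathcal A>0$. Distinct points of $Y$ are at distance at least $2$. Therefore pairs in $\Sigma$ contribute at least the first term of $Q_0$, less $2^p\eta^2\mathcal A$.

It remains to consider mixed pairs. For a vertex $y$, let $\chi(y)\in\Sigma$ be the concatenation of the codes $\chi(y,b_i)$. For other $y$, choose $\chi(y)\in\Sigma$ arbitrarily. We claim that, for $x\in A_y$ and $\zeta\in P_i$,
\[
|d_X(x,\zeta)-d_Y(y,f(\zeta))|^p\ge\bar g-gH(\chi(y)|_{I_i},\zeta)-8\alpha_{k_i}\mathbf 1_{\{\zeta\text{ misplaced}\}}.
\]
If $\zeta$ is not misplaced and $y$ is a vertex, equality holds. If $\zeta$ is not misplaced and $y$ is not a vertex, the left side is at least $(9/4)^p$ and the right side is at most $(5/4)^p$. If $\zeta$ is misplaced, we use that $Y$ has no distances in $(4,6)$. The left side is then at least $(1-|G|)^p=\bar g-|g|$, and $2|g|\le8\alpha_{k_i}$. This proves the claim.

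By \eqref{eqn:coeff}, the mixed pairs thus contribute at least the second term of $Q_0$, plus
\[
2\eta(1-\eta)\sum_i2^{-i}\Big(\sum_{j\in I_i}2\alpha_jc_j\,\nu\{x:x_j\ne\chi(f(x))_j\}-8\alpha_{k_i}\tau_i\Big).
\]
By \eqref{eqn:blocks} and \eqref{eqn:coeff}, we have $2^{-i}\cdot2\alpha_jc_j\ge2^{-j}/B$ for $j\in I_i$. For fixed $y$, the function $x\mapsto\sum_j2^{-j}\mathbf 1_{\{x_j\ne\chi(y)_j\}}$ is uniformly distributed on $[0,1]$ under $\nu$. Its integral over $A_y$ is therefore at least $\nu(A_y)^2/2$. Adding the three contributions gives
\[
Q(f)-Q_0\ge\Big(\frac{\eta(1-\eta)}B-2^p\eta^2\Big)\mathcal A+\big(c_p(1-\eta)^2-16B\eta\big)\mathcal T.
\]
Choose $\eta$, independently of $f$, so small that both coefficients are positive. Then $Q(f)>Q_0\ge Q_*$ for every $f$. By Lemma \ref{lem:map}, no semi-coupling is optimal.
\end{proof}

\begin{Lemma}\label{lem:ex1}
Let $p=1$ and $\liminf_j2^j\epsilon_j>0$. There are an extension $X$ of $\Sigma$ by two atoms and a saturated space $Y$ with no optimal semi-coupling.
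\end{Lemma}

\begin{proof}
Let $B$ be $C[0,1]$ with the metric $d_B(b,b')=\min(1,\|b-b'\|_\infty)$. By the Banach-Mazur theorem, it contains every separable metric space of diameter at most one. Choose $1$-Lipschitz functions $q_n:B\to[0,1]$ such that every tail of $(q_n)$ is dense among all such functions, for pointwise convergence. Let
\[
Z=\{(b,\zeta)\in B\times[0,1]^{\N}:\zeta_n-q_n(b)\to0\},
\]
with the metric $\max(d_B(b,b'),\|\zeta-\zeta'\|_\infty)$. The map $(b,\zeta)\mapsto(b,(\zeta_n-q_n(b))_n)$ is bi-Lipschitz onto a closed subset of $B\times c_0$, so $Z$ is complete and separable. Extend its metric to $Y=\{*\}\sqcup\N\sqcup Z$ by
\[
d(n,n')=2\ \ (n\ne n'),\qquad d(*,(b,\zeta))=4,\qquad d(*,n)=7,\qquad d(n,(b,\zeta))=10+\zeta_n.
\]

We check saturation. Given a finitely representable metric, pass to a subsequence on which each approximating point eventually stays in one of the three parts of $Y$. The metric then consists of at most one point $*$, points $v_1,v_2,\dots$ at mutual distance $2$, and a countable space $Z'$ of diameter at most one, which we place in $B$. The functions $\theta_l=D(v_l,\cdot)-10$ from $Z'$ to $[0,1]$ are $1$-Lipschitz, and so extend to such functions on $B$. Choose distinct $n_l$ with $|q_{n_l}-\theta_l|\le1/l$ on the first $l$ points of $Z'$. Send $*$ to $*$ and $v_l$ to $n_l$. Send $b\in Z'$ to $(b,\zeta)$, where $\zeta_{n_l}=\theta_l(b)$ and $\zeta_n=q_n(b)$ for all other $n$. This is an isometric embedding in $Y$.

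Choose $c\in(0,1]$ with $\epsilon_j\ge2c\,2^{-j}$ for all $j$. The function $u(x)=c\sum_{j:x_j=1}2^{-j}$ is $1$-Lipschitz on $\Sigma$ and uniformly distributed on $[0,c]$. Let $X=\Sigma\sqcup\{o,o'\}$, with
\[
d(o,o')=4,\qquad d(o',x)=7,\qquad d(o,x)=10+u(x).
\]
Give $\Sigma$ the measure $\eta\nu$, and give each atom mass $(1-\eta)/2$. Put $Q_0=\eta^2\iint_{\Sigma^2}(2-d_X)\,d\nu\,d\nu\le2\eta^2$. Send $o'$ to $*$, and send $o$ to a point of $Z$ with $\zeta_n=n/N$ for $n\le N$. Send $x\in\Sigma$ to the least $n\le N$ which minimizes $|u(x)-n/N|$. Letting $N\to\infty$ shows that $Q_*\le Q_0$.

Suppose that $Q(f)\le Q_0$ and that $\eta$ is small. If $d_Y(f(o),f(o'))\ne4$, then $Q(f)\ge(1-\eta)^2$. If $f(o)=*$, then $Q(f)\ge3\eta(1-\eta)$. Both are impossible, so $f(o')=*$ and $f(o)=(b,\zeta)\in Z$. Put $m_n=\nu(\Sigma\cap f^{-1}(n))$ for $n\ge1$, and $m_0=1-\sum_{n\ge1}m_n$. A point of $\Sigma$ sent outside $\N$ has error at least $3$ with $o'$. The integral of $|u-\zeta_n|$ over a set of measure $m_n$ is at least $cm_n^2/4$. Hence
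\[
Q(f)-Q_0\ge\eta(1-\eta)\Big(3m_0+\frac c4\sum_{n\ge1}m_n^2\Big)-\eta^2\Big(4m_0+2\sum_{n\ge1}m_n^2\Big).
\]
This is positive once $\eta$ is small in terms of $c$, a contradiction. Lemma \ref{lem:map} completes the proof.
\end{proof}

\begin{Lemma}\label{lem:exinf}
Let $p=\infty$. For every sequence $(\epsilon_j)$, there are an atomic extension $X$ of $\Sigma$ and a countable saturated space $Y$ with no optimal semi-coupling.
\end{Lemma}

\begin{proof}
Henson \cite{Henson} constructed a countable triangle-free graph which contains every countable triangle-free graph as an induced subgraph. Let $Y$ be its vertex set, with distance $2$ between adjacent vertices and distance $1$ between other distinct vertices. A finitely representable metric again comes from a triangle-free graph, so $Y$ is saturated.

Adjoin to $\Sigma$ atoms $a_j^s$ of positive mass, for $j\ge1$ and $s=\pm1$. Put
\[
d(x,a_j^s)=2+sx_j\epsilon_j/2,\qquad d(a_j^{1},a_j^{-1})=5/2,
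\]
and give all other pairs of atoms distance $2$. This is a metric, because the new distances lie in $[3/2,5/2]$ and are $1$-Lipschitz in $x$.

For each $n$, form a graph on the atoms and the words $\sigma\in\{\pm1\}^n$. Join $a_j^1$ to $a_j^{-1}$ for every $j$, and join $\sigma$ to $a_j^{\sigma_j}$ for $j\le n$. This graph is triangle-free, so it embeds in $Y$. Send each atom to itself and each $x\in\Sigma$ to its first $n$ digits. No distance changes by more than $1+\epsilon_{n+1}/2$. Thus $2d_{\mathrm{srGW},\infty}(X,Y)\le1$.

Suppose that $|d_X-d_Y|\le1$ on pairs in the support of a semi-coupling. Choose points $(a_j^s,y_j^s)$ in the support. Then $y_j^1$ and $y_j^{-1}$ must be adjacent. Since $Y$ is countable and $\nu$ has no atoms, the support contains $(x,y)$ and $(x',y)$ for some $y$ and some distinct $x,x'\in\Sigma$. Choose $j$ with $x_j\ne x'_j$. Each of $a_j^1$ and $a_j^{-1}$ is at distance greater than $2$ from one of $x$ and $x'$. So $y$ is adjacent to both $y_j^1$ and $y_j^{-1}$, which gives a triangle.
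\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Assume (iii). The set $\Sigma$ is a union of $2^{j-1}$ cylinders of diameter $\epsilon_j$, so if $p=1$, then $\mathcal H^1(\Sigma)=0$. Now let $1<p<\infty$. Three independent points first disagree at index $j$ with probability $3\cdot4^{-j}$. Thus $\mathcal E(\Sigma)=3\sum_j(2^j\epsilon_j)^{-2}=\infty$. For each $r>0$, the closed $r$-balls partition $\Sigma$ into $N(r)$ sets of equal measure and diameter at most $r$, and $T_\Sigma(r)=N(r)^{-2}$. By \eqref{eqn:layer}, $\mathcal E(E)\ge\nu(E)^3\mathcal E(\Sigma)=\infty$ whenever $\nu(E)>0$. This proves (i).

An atomic extension of a $p$-thin space is $p$-thin, so (i) implies (ii) by Theorem \ref{thm:main}(b). Finally, if (iii) fails, then one of Lemmas \ref{lem:exp}, \ref{lem:ex1} and \ref{lem:exinf} applies. It shows that (ii) fails and proves the last assertion of the theorem.
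\end{proof}

\end{document}
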